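# The Minimax Cost of Source Dependencies in High-Temperature Ising Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratner et al. estimate the accuracies of correlated weak supervision sources without labels. Their guarantee requires an incidence matrix $M_\Omega$, built from the non-edges of the dependency graph, to have full column rank, and it degrades with $\sigma_{\max}(M_\Omega^+)$. We determine how much of this dependence is necessary in the symmetric Ising label model. We assume one balanced binary task, $m\ge5$ binary sources with accuracy weights in $[\varepsilon,2\varepsilon]$ for $\varepsilon$ below a universal constant, and total coupling at most $1/4$ per source. For every dependency graph, and every sample size $n$ above an explicit polynomial threshold, the minimax squared error of the accuracies is, up to universal constants,

$$\frac1n\Big[m+\operatorname{tr}\big(\varepsilon^2M_\Omega^TM_\Omega+(m\varepsilon^2)^3I\big)^{-1}\Big].$$

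In this model, the dependence on $M_\Omega^+$ is therefore unavoidable for very weak sources. A graph that fails the rank test is nevertheless identifiable, and once $m\varepsilon^2\ge1$ every graph attains the labeled rate. Our estimator is information-theoretic, and we do not claim that it runs in polynomial time.

## 1 Introduction

Weak supervision replaces hand labels with the votes of noisy sources. Combining these votes requires the accuracies of the sources, which must be learned from the votes alone. This is harder when sources are correlated, because two sources can agree either by being right or by sharing a mistake.

Ratner et al. [1] let the user declare a dependency graph. Each pair of sources that is *not* declared dependent gives one equation for the accuracies. After taking logarithms, the equations form a linear system with matrix $M_\Omega$. They test identifiability through this system, and they bound the estimation error by a multiple of $\sigma_{\max}(M_\Omega^+)/\sqrt n$. It is natural to ask whether $M_\Omega$ measures the difficulty of the problem or only that of their algorithm.

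We answer this for a pairwise (Ising) model of the kind described in the appendix of [1]. We take balanced binary labels, $m\ge5$ class-symmetric sources with comparable small weights $\varepsilon$, and weak couplings. Let $s=m\varepsilon^2$ be the total signal. Let $\sigma_1^2,\dots,\sigma_m^2$ be the eigenvalues of $M_\Omega^TM_\Omega$, where $M_\Omega$ has one column per source. Above a polynomial sample threshold, the minimax squared error is of order

$$\frac1n\sum_{k=1}^m\Big(1+\frac1{\varepsilon^2\sigma_k^2+s^3}\Big).\tag{1}$$

The constants do not depend on the graph, $m$, $\varepsilon$ or $n$. Within this model, the formula has three consequences.

First, **the matrix $M_\Omega$ is intrinsic**. If it has full column rank and $\varepsilon$ is small enough, the error is of order $\|M_\Omega^+\|_F^2/(n\varepsilon^2)$, even for estimators that use moments of every order.

Next, **the rank test separates two rates**. Fix the graph and let $\varepsilon\to0$. Up to logarithmic factors, small relative error takes $\varepsilon^{-4}$ samples if the test passes and $\varepsilon^{-8}$ samples if it fails. The model is identifiable in both cases.

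Finally, **the graph stops mattering at $s\asymp1$**. For $s\ge1$, even the complete graph has error of order $m/n$, as if the labels were observed.

## 2 Related Work

*Weak Supervision:* Ising label models appear in [2, 3, 4] and in recent work on language-model judges [5]. The accuracy guarantees in [1, 4] rely on conditional independences among the sources. Fu et al. [4] prove a lower bound of order $\sqrt{m/n}$ using independent sources. The lower bound of Varma et al. [3] concerns recovery of the graph. We know of no earlier matching bounds for accuracy estimation as a function of the graph.

*Crowdsourcing:* Bonald and Combes [6] give minimax bounds for independent workers. Ma et al. [7] use odd cycles and the signless Laplacian, which is our $M_\Omega^TM_\Omega$, for independent workers of whom only some pairs share items. In our setting every pair is observed, but some pairs are confounded.

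*Latent Variable Models:* The odd-cycle condition goes back to Gaussian single-factor models [8, 9]. Stanghellini and Vantaggi [10] characterize local identifiability for discrete models with unrestricted clique potentials. In both settings the complete graph is not identifiable. It is well known that summing out a hidden spin creates higher-order interactions; see, for example, [11]. Our $\varepsilon^{-8}$ rate parallels the $n^{-1/8}$ rate for normal mixtures with unknown variance [12].

Our proofs use the Hubbard–Stratonovich decomposition, as in [13], along with the van Trees inequality [14] and Le Cam's one-step estimator [15]. Dagan et al. [16] also use conditioning to bound variances from below in Ising models.

## 3 Declaring Dependencies in Weak Supervision

Declaring an edge protects against a correlation, but it also removes an equation for the accuracies. We want to know the cost of this trade.

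**Example 1.** A developer writes $m\ge8$ heuristics, each by editing the previous one, so the dependency graph is a path. The main analysis of [1] needs disjoint, fully connected clusters, and suggests adding edges to obtain them. This turns the path into the complete graph, and no equations remain. Under our assumptions and for $s\le1$, formula (1) gives error of order $m/(ns)$ for the path and $m/(ns^3)$ for its completion. Adding the edges thus costs a factor of order $s^{-2}$. For $s\ge1$ it costs only a constant factor.

## 4 The Minimax Error of the Label Model

### 4.1 An Estimator for Every Dependency Graph

**Problem Setup.** Let $G=([m],E)$ be the known dependency graph on the sources, and let $\Omega$ be its set of non-edges. Define $M=M_\Omega$ by $(Mv)_{ij}=v_i+v_j$ for $\{i,j\}\in\Omega$. This is the matrix of [1] restricted to single-source statistics. It has full column rank exactly when every component of the inverse graph $([m],\Omega)$ contains an odd cycle.

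The label $Y\in\{\pm1\}$ and the votes $\lambda\in\{\pm1\}^m$ have joint law proportional to

$$\exp\big(y\,\theta\cdot\lambda+\tfrac12\lambda^TJ\lambda\big).$$

The parameter set $\Theta$ consists of the pairs $(\theta,J)$ such that:

- $\theta$ lies in the box $\mathcal B=[\varepsilon,2\varepsilon]^m$;
- $J$ is symmetric, has zero diagonal, is supported on $E$, and satisfies $\max_i\sum_j|J_{ij}|\le1/4$.

**Throughout, $m\ge5$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/10$ is a universal constant.** The letters $c,C$ denote positive universal constants.

We observe $n$ independent vote vectors and estimate $a=\mathbb E[\lambda Y]$. Source $i$ is correct with probability $(1+a_i)/2$, and $a_i$ is of order $\varepsilon$ by Lemma 1. The minimax error is

$$R_n=\inf_{\hat a}\sup_\Theta\mathbb E\|\hat a-a\|^2.$$

Set
$$s=m\varepsilon^2,\qquad A=\varepsilon^2M^TM+s^3I,\qquad d=m+|E|.$$
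Let $\alpha_1,\dots,\alpha_m$ be the eigenvalues of $A$, and let $\rho=\min\{1,\alpha_1,\dots,\alpha_m\}$.

**Modeling the Votes.** Summing out $Y$ adds $\psi(\theta\cdot\lambda)$ to the log-probability of the votes, where $\psi=\log\cosh$. Write $r(t)=\psi(t)-t^2/2$. We use the coordinates $\eta=(l,K)$ given by

$$l_i=\log\theta_i,\qquad K_{ij}=J_{ij}+\theta_i\theta_j\quad(\{i,j\}\in E).$$

The law $P_\eta$ of the votes then satisfies

$$\log P_\eta(\lambda)=\text{const}+\sum_EK_{ij}\lambda_i\lambda_j+h_l(\lambda),\qquad h_l(\lambda)=\sum_\Omega\theta_i\theta_j\lambda_i\lambda_j+r(\theta\cdot\lambda).\tag{2}$$

**Our Approach.** On $E$, the unknown couplings absorb the pairwise signal. On $\Omega$ the signal survives, and it produces the term $\varepsilon^2M^TM$. The remainder $r(t)=-t^4/12+\cdots$ contains four-way interactions that no pairwise coupling can absorb. It produces the term $s^3I$. The main work is to show that these two terms account for all the information, uniformly in $m$ and $J$.

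For $\vartheta\in\mathcal B$ and $v\in\mathbb R^m$, put $T=\vartheta\cdot\lambda$ and $U=(\vartheta\circ v)\cdot\lambda$, where $\circ$ is the entrywise product. The derivative of $h_l$ at $l=\log\vartheta$ in direction $v$ is

$$\dot h_{\vartheta,v}=\sum_\Omega\vartheta_i\vartheta_j(v_i+v_j)\lambda_i\lambda_j+U\,r'(T).$$

An *increment with coordinates* $(v,\kappa)\in\mathbb R^m\times\mathbb R^E$ is a function

$$f=\text{const}+\sum_E\kappa_{ij}\lambda_i\lambda_j+\int\dot h_{\vartheta,v}\,d\pi(\vartheta),$$

where $\pi$ is any probability measure on $\mathcal B$. Directional scores are increments. Integrating along a segment shows that $\log(P_\eta/P_{\eta'})$ is an increment with coordinates $\eta-\eta'$.

**Proposition 1.** *Let $P$ be any vote law in the model and $f$ any increment with coordinates $(v,\kappa)$. Put $N^2=\varepsilon^2v^TAv+\|\kappa\|^2$. Then*

$$c(1+s)^{-4}N\le\operatorname{sd}_P(f)\le\|f-\mathbb E_Pf\|_{L^4(P)}\le C(1+s)^2N.$$

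**Checking for Identifiability.** If $P_\eta=P_{\eta'}$, then Proposition 1 gives $N=0$, so $\eta=\eta'$. Hence every graph is identifiable on $\Theta$.

Five sources are needed for this statement. With four sources the complete graph has ten parameters, while sign-symmetric vote laws have only seven degrees of freedom. The statement also depends on the interactions being pairwise. It does not extend to the general clique potentials that the algorithm of [1] allows.

**Source Accuracy Estimation Algorithm.** Split the data into three batches of size $\lfloor n/3\rfloor$.

> **Algorithm 1**
>
> 1. On the first batch, maximize the likelihood over a finite subset of $\Theta$ that approximates every $\log P_\eta$ uniformly within $1/n$. Call the result $\tilde\eta=(\tilde l,\tilde K)$.
> 2. Let $\phi$ be the score at $\tilde\eta$, let $\mathcal I=\mathbb E_{\tilde\eta}\phi\phi^T$, and let $\chi$ be the $l$-block of $\mathcal I^{-1}\phi$. Add the second-batch average of $\chi$ to $\tilde l$. Clip the result to $[\log\varepsilon,\log2\varepsilon]^m$ and exponentiate to get $\hat\theta$.
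> 3. Return the third-batch average $\hat a$ of $\lambda\tanh(\hat\theta\cdot\lambda)$.

### 4.2 Theoretical Analysis: Scaling with the Dependency Graph

**Theorem 1 (Lower bound).** *In the model of Section 4.1, for every graph and every $n\ge1$,*

$$R_n\ge c\sum_{k=1}^m\min\Big\{\varepsilon^2,\ \frac{1+1/\alpha_k}{n}\Big\}.$$

**Theorem 2 (Matching upper bound).** *In the model of Section 4.1, suppose that $n\ge3$ and*

$$\frac n{\log^2n}\ge\frac{C\,(m+|E|)^2}{\varepsilon^2\rho}.\tag{3}$$

*Then Algorithm 1 satisfies $\sup_\Theta\mathbb E\|\hat a-a\|^2\le C(m+\operatorname{tr}A^{-1})/n$. Consequently,*

$$R_n\asymp\frac{m+\operatorname{tr}A^{-1}}n.$$

**Interpreting the Bound.** Theorem 1 also holds in any larger model, such as one with class-conditional accuracies or general clique potentials. It bounds the mean squared error of the parameter vector $\mu$ of [1] as well, since $\mu$ includes $P(\lambda_i=1,Y=1)=(1+a_i)/4$.

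Suppose $M$ has full column rank and $m^3\varepsilon^4\le\sigma_{\min}(M)^2$. Then, under (3),

$$R_n\asymp\frac{\|M^+\|_F^2}{n\varepsilon^2}\ge\frac{\sigma_{\max}(M^+)^2}{n\varepsilon^2}.$$

So no estimator avoids $\sigma_{\max}(M^+)$ in this range. On the other hand, $R_n\le Cm(1+s^{-3})/n$ under (3), however singular $M$ is. This rate needs no knowledge of the dependencies, because we may declare the complete graph.

Now fix $G$ and let $\varepsilon\to0$. The smallest eigenvalue of $A$ is of order $\varepsilon^2$ if $M$ has full column rank, and of order $\varepsilon^6$ otherwise. By Theorem 1, making $R_n$ a small multiple of $\varepsilon^2$ requires order $\varepsilon^{-4}$ and $\varepsilon^{-8}$ samples, respectively. Theorem 2 attains these orders up to a factor $\log^2(1/\varepsilon)$. Thus (3) has the right dependence on $\varepsilon$, up to logarithms. We do not claim that its factor $(m+|E|)^2$ is optimal.

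### 4.3 Extension: Probabilistic Training Labels

One might hope to produce good training labels without learning the accuracies. At low signal this does not help. Let $L_n$ be the minimax value of

$$\mathbb E\big(\hat p(\lambda)-P(Y=1\mid\lambda)\big)^2,$$

where $\hat p$ is any $[0,1]$-valued function learned from $n$ vote vectors and $\lambda$ is a fresh vote vector. This is the excess Brier loss of the training labels.

**Corollary 1.** *There is a universal $c_1>0$ such that, in the model of Section 4.1, if $s\le c_1$ and (3) holds, then $L_n\asymp\operatorname{tr}(A^{-1})/n$.*

## 5 Worked Examples

The table evaluates Theorem 2 for $s\le1$, under (3). For $s\ge1$, every entry in the last column becomes $m$.

| Dependency graph | Eigenvalues of $M^TM$ | Rank test | Order of $nR_n$ |
|---|---|---|---|
| Maximum degree at most $m/4$ | all in $[m/10,\,2m]$ | passes | $m/s$ |
| Two equal disjoint cliques | $0$, $m$, and $m/2$ with multiplicity $m-2$ | fails | $m/s+1/s^3$ |
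| Complement of an odd $m$-cycle | $4\cos^2(\pi k/m)$, $1\le k\le m$ | passes | $\min\{m^3/s,\ m^{3/2}/s^2,\ m/s^3\}$ |
| Complete | all $0$ | fails | $m/s^3$ |

The first row follows from $M^TM=(m-2)I+\mathbf 1\mathbf 1^T-Q_G$. Here $Q_G$ is the signless Laplacian of $G$, whose norm is at most twice the maximum degree. The third row is the order of $\sum_{j=1}^m(\varepsilon^2j^2/m^2+s^3)^{-1}$.

The rank test need not order graphs by difficulty. At $s=m^{-1/2}$, two cliques fail the test but are as easy as independent sources. At the same signal, the complement of an odd cycle passes the test but is as hard as the complete graph.

## 6 Conclusion

For the balanced, symmetric, high-temperature Ising label model with comparably weak sources, we determined the minimax error on every dependency graph above the threshold (3). It is governed by the spectrum of the matrix introduced in [1], regularized by the information in four-way interactions. We leave open the sharp rates under class imbalance or abstentions, the optimal sample threshold in $m$, and a polynomial-time estimator that attains the rate.

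## Appendix A: Notation & Ising Estimates

### A.1 Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $\lesssim$ | inequality up to a universal constant |
| $\lesssim_s$ | inequality up to a factor $C(1+s)^C$ |
| $\nu_b$ | law on $\{\pm1\}^m$ proportional to $\exp(b\cdot x+\frac12x^TJx)$ |
| $\partial_if$ | half of the value of $f$ at $x_i=1$ minus its value at $x_i=-1$ |
| $\partial_S,\ \vartheta^S,\ v_S$ | $\prod_{i\in S}\partial_i$, $\ \prod_{i\in S}\vartheta_i$, $\ \sum_{i\in S}v_i$ |
| $H^2(P,Q)$ | $\sum_\lambda(\sqrt{P(\lambda)}-\sqrt{Q(\lambda)})^2$ |

For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The vector $Y\lambda$ has law $\nu_\theta$. Hence $a=\mathbb E_{\nu_\theta}x$, and **an even function has the same law under the vote distribution as under $\nu_\theta$**. All increments are even.

### A.2 High-Temperature Estimates

We use two standard facts. Suppose $\max_i\sum_j|J_{ij}|\le w<1$. The Dobrushin influence of $j$ on $i$ is at most $|J_{ij}|$, so the following hold under $\nu_b$ for every field $b$.

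- **Poincaré inequality** [17]: $\operatorname{Var}f\le(1-w)^{-1}\sum_i\mathbb E(\partial_if)^2$.
- **Covariance bound:** $|\operatorname{Cov}(x_i,x_j)|\le\sum_{k\ge0}(|J|^k)_{ij}$, where $|J|$ is the entrywise absolute value. This is Dobrushin's comparison theorem [18, Theorem 8.20], applied to an infinitesimal change in $b_j$.

In particular, the off-diagonal entries in a row of the covariance have absolute sum at most $w/(1-w)$. For $w=1/4$, the covariance has operator norm at most $4/3$ at every field. It is the Hessian of the log-partition function, so

$$\mathbb Ee^{u\cdot(x-\mathbb Ex)}\le e^{2\|u\|^2/3}.\tag{4}$$

**Lemma 1.** *Let $(\theta,J)\in\Theta$, $0\le L\le1/(10\varepsilon)$ and $\Lambda=1+L\sqrt s$. Under $\nu_{L\theta}$:*

- *(a) $L\varepsilon/4\le\mathbb Ex_i\le3L\varepsilon$.*
- *(b) $\|u\cdot x\|_p\lesssim\Lambda\|u\|$ for all $u$ and $1\le p\le24$.*
- *(c) If $q=\frac12x^TBx$ with $B$ symmetric and of zero diagonal, then $\|q-\mathbb Eq\|_4\lesssim\Lambda\|B\|_F$.*
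- *(d) If $L\ge1$ and $\vartheta\in\mathcal B$, then $\|1-\tanh(\vartheta\cdot x)\|_4\lesssim e^{-cLs}$.*

*Proof.* (a) We have $\mathbb Ex=\int_0^L\operatorname{Cov}_{\nu_{t\theta}}(x)\,\theta\,dt$. Along this path all means are at most $8L\varepsilon/3\le4/15$ in absolute value. The diagonal covariances are therefore at least $11/12$. This gives $\mathbb Ex_i\ge L\varepsilon(11/12-2/3)=L\varepsilon/4$.

(b) Combine (4) with $\|\mathbb Ex\|\le3L\sqrt s$.

(c) Let $g=q-\mathbb Eq$ and $\Gamma^2=\|\sum_i(\partial_ig)^2\|_2$. Since $\partial_ig=(Bx)_i$, part (b) gives $\Gamma\lesssim\Lambda\|B\|_F$. Also $|\partial_i(g^2)|\le2|\partial_ig|(|g|+|\partial_ig|)$. The Poincaré inequality for $g$ and for $g^2$ now gives
$$\|g\|_4^4\lesssim\|g\|_4^2\,\Gamma^2+\Gamma^4.$$
Hence $\|g\|_4\lesssim\Gamma$.

(d) For all real $t$, $(1-\tanh t)^4\le16e^{-t/32}$. By (a) and (4),
$$\mathbb Ee^{-\vartheta\cdot x/32}\le e^{-Ls/128+s/384}\le e^{-Ls/192}.\qquad\square$$

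The next lemma extracts interactions of different orders without any loss in $m$.

**Lemma 2.** *If $\|b\|_\infty\le1$ and $\max_i\sum_j|J_{ij}|\le1/4$, then every function $f$ satisfies*

$$\operatorname{Var}_{\nu_b}f\gtrsim\sum_{1\le|S|\le4}(\mathbb E_{\nu_b}\partial_Sf)^2.$$

*Proof.* Let $F=J+I/4\succeq0$. Draw $x\sim\nu_b$ and set $z=F^{1/2}x+Z$, with $Z$ an independent standard Gaussian vector. Since $x^T(J-F)x$ is constant, the law of $x$ given $z$ is a product measure with field

$$\beta=b+F^{1/2}z=b+Fx+F^{1/2}Z.$$

Each $\beta_i$ is the sum of a variable bounded by $3/2$ and a Gaussian of variance $1/4$. By Hölder's inequality, $W_S=\prod_{i\in S}\cosh^2\beta_i$ has $\mathbb EW_S\lesssim1$ for $|S|\le4$.

The orthogonal expansion under a product measure gives

$$\operatorname{Var}(f\mid z)=\sum_{S\ne\emptyset}W_S^{-1}\,\mathbb E[\partial_Sf\mid z]^2.$$

By Cauchy–Schwarz,
$$(\mathbb E\partial_Sf)^2\le\mathbb EW_S\cdot\mathbb E\big[W_S^{-1}\,\mathbb E[\partial_Sf\mid z]^2\big].$$
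Sum over $1\le|S|\le4$ and use $\mathbb E\operatorname{Var}(f\mid z)\le\operatorname{Var}f$. $\square$

## Appendix B: Theoretical Results

### B.1 Proof of Proposition 1

We prove the upper bound first. For the lower bound, we use a Taylor expansion at small signal and an exponential tilt otherwise. Let $P$ have parameters $(\theta,J)$, and put

$$N_0^2=\varepsilon^2v^TAv=\varepsilon^4\|Mv\|^2+\varepsilon^2s^3\|v\|^2.$$

**Upper bound.** Work under $\nu_\theta$, so that $\Lambda=1+\sqrt s$. By Lemma 1(c), the quadratic terms of $f$ have centered $L^4$ norm $\lesssim\Lambda(\|\kappa\|+\varepsilon^2\|Mv\|)$. Since $|r'(t)|\le|t|^3$, Lemma 1(b) gives

$$\|Ur'(T)\|_4\le\|U\|_8\|T\|_{24}^3\lesssim\Lambda^4\varepsilon s^{3/2}\|v\|.$$

Integrating over $\pi$ proves the upper bound.

**Reducing the lower bound.** It suffices to prove

$$\operatorname{sd}_P(f)\gtrsim(1+s)^{-2}N_0.\tag{5}$$

Indeed, let $q=\sum_E\kappa_{ij}\lambda_i\lambda_j$. Apply Lemma 2 to $q$ under $\nu_\theta$, the upper bound to $f-q$, and then (5):

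$$\|\kappa\|\lesssim\operatorname{sd}_P(q)\lesssim\operatorname{sd}_P(f)+(1+s)^2N_0\lesssim(1+s)^4\operatorname{sd}_P(f).$$

To prove (5), note that $UT=\text{const}+\sum_{i<j}\vartheta_i\vartheta_j(v_i+v_j)\lambda_i\lambda_j$. Up to an additive constant, therefore,

$$f=\int U\tanh T\,d\pi(\vartheta)+\tfrac12\lambda^TB\lambda\tag{6}$$

for some symmetric $B$ supported on $E$.

**Small signal.** Suppose $s\le s_0$, where $s_0\le1$ is a small universal constant. We have
$$P(\lambda)=\frac{\nu_0(\lambda)\cosh(\theta\cdot\lambda)}{\mathbb E_{\nu_0}\cosh(\theta\cdot x)}\ge e^{-3s}\nu_0(\lambda)$$
by (4). Hence $\operatorname{Var}_Pf\gtrsim\operatorname{Var}_{\nu_0}f$.

Let $S$ be a pair in $\Omega$ or any four-element set, and put $k=|S|$. Then $\partial_S$ annihilates the quadratic term in (6). Draw $x\sim\nu_0$ and replace its coordinates in $S$ by independent uniform variables on $[-1,1]$. Let $T_S,U_S$ be the values of $T,U$ at the resulting point. The fundamental theorem of calculus gives

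$$\mathbb E_{\nu_0}\partial_S\psi(T)=\vartheta^S\,\mathbb E\psi^{(k)}(T_S).$$

Differentiating with respect to $\log\vartheta$ in direction $v$, and integrating over $\pi$,

$$\mathbb E_{\nu_0}\partial_Sf=\int\vartheta^S\Big(v_S\,\mathbb E\psi^{(k)}(T_S)+\mathbb E\big[U_S\psi^{(k+1)}(T_S)\big]\Big)d\pi(\vartheta).$$

We have $\psi''(0)=1$ and $\psi^{(4)}(0)=-2$. For $k\in\{2,4\}$ and all $t$,
$$|\psi^{(k)}(t)-\psi^{(k)}(0)|\lesssim t^2,\qquad|\psi^{(k+1)}(t)|\lesssim|t|.$$
Also $\mathbb ET_S^2\lesssim s$ and $\mathbb EU_S^2\lesssim\varepsilon^2\|v\|^2$. For $s_0$ small, $\mathbb E\psi^{(k)}(T_S)$ thus has the same sign for every $\vartheta$ and has magnitude at least $1/2$. It follows that

$$\varepsilon^{2k}v_S^2\lesssim(\mathbb E_{\nu_0}\partial_Sf)^2+\varepsilon^{2k}s^2\|v\|^2/m.\tag{7}$$

Because $m\ge5$,

$$\sum_{|S|=4}v_S^2=\binom{m-2}3\|v\|^2+\binom{m-2}2\Big(\sum_iv_i\Big)^2\gtrsim m^3\|v\|^2.$$

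Sum (7) over four-element sets and apply Lemma 2. Using $m^3\varepsilon^8=\varepsilon^2s^3$, we get

$$\varepsilon^2s^3\|v\|^2\lesssim\operatorname{Var}_Pf+s^2\cdot\varepsilon^2s^3\|v\|^2.$$

For $s_0$ small, the last term is absorbed into the left side. Next, sum (7) over the at most $m^2$ pairs in $\Omega$:

$$\varepsilon^4\|Mv\|^2\lesssim\operatorname{Var}_Pf+\varepsilon^2s^3\|v\|^2\lesssim\operatorname{Var}_Pf.$$

This proves (5) for $s\le s_0$, and we now fix $s_0$.

**Larger signal.** Suppose $s>s_0$. Let $s_1\ge1$ be a large constant, and set

$$L=\max\{1,s_1/s\},\qquad\varepsilon_0=\frac{s_0}{10s_1}.$$

Then $L\varepsilon\le1/10$, so Lemmas 1 and 2 apply to $\nu'=\nu_{L\theta}$, with $\Lambda=1+L\sqrt s$. Their constants do not depend on $s_1$.

Let $u=\int\vartheta\circ v\,d\pi$, so that $\|u\|\asymp\varepsilon\|v\|$. Let $f_0=u\cdot x+\frac12x^TBx$ and $N_1=\|u\|+\|B\|_F$. By (6) and Lemma 1(b, d),

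$$\|f-f_0\|_{L^2(\nu')}\lesssim\Lambda e^{-cLs}\|u\|.$$

By Lemma 2 and $\|\mathbb E_{\nu'}x\|\le3\Lambda$,

$$\operatorname{sd}_{\nu'}(f_0)\gtrsim\|u+B\,\mathbb E_{\nu'}x\|+\|B\|_F\gtrsim N_1/\Lambda.$$

We have $Ls\ge s_1$ and $\Lambda\le1+Ls/\sqrt{s_0}$. So $\Lambda^2e^{-cLs}$ is uniformly small when $s_1$ is large. Fixing such an $s_1$ gives

$$\operatorname{sd}_{\nu'}(f)\gtrsim N_1/\Lambda.\tag{8}$$

If $s\ge s_1$, then $\nu'=\nu_\theta$, and (8) gives

$$\operatorname{Var}_Pf\gtrsim\frac{\varepsilon^2\|v\|^2}{1+s}.\tag{9}$$

If $s_0<s<s_1$, then $L$ and $\Lambda$ are bounded, and we undo the tilt. Let $x,x'$ be independent with law $\nu'$. Put $D=f(x)-f(x')$ and $W=\omega(x)\omega(x')$, where $\omega=d\nu'/d\nu_\theta$. Hölder's inequality gives

$$(\mathbb ED^2)^3\le\mathbb E[D^2/W]\cdot\mathbb ED^4\cdot\mathbb EW.$$

The four expectations are controlled as follows.

- $\mathbb E[D^2/W]=2\operatorname{Var}_Pf$.
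- $\mathbb ED^2\gtrsim N_1^2$, by (8).
- $\mathbb ED^4\lesssim N_1^4$, by (6) and Lemma 1(b, c).
- $\mathbb EW=(\mathbb E_{\nu_\theta}\omega^2)^2\lesssim1$. This follows from (4), since Jensen's inequality gives $\omega(x)\le e^{(L-1)\theta\cdot(x-a)}$.

Thus $\operatorname{Var}_Pf\gtrsim N_1^2$, and (9) holds in this case too. Finally, $A\preceq(2s+s^3)I$, so (9) implies (5). $\square$

### B.2 Proof of Theorem 1

We use the matrix van Trees inequality [14]. Consider a smooth positive model on a finite sample space, with Fisher information $\mathcal I(l)$. Take a smooth prior density on a cube that vanishes on the boundary and has finite information matrix $\mathcal I_0$. Then every estimator satisfies

$$\mathbb E(\hat l-l)(\hat l-l)^T\succeq\big(n\,\mathbb E\,\mathcal I(l)+\mathcal I_0\big)^{-1},$$

where the expectations include the prior. We take a product of squared-cosine densities on $[\log\varepsilon,\log2\varepsilon]^m$. Each side has length $\log2$, so $\mathcal I_0$ is a universal multiple of $I$.

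**A hard subfamily.** Suppose $s\le s_*$, where $s_*\le1/16$ is a small universal constant. Set $J_{ij}=-\theta_i\theta_j$ on $E$, so that $K=0$. The absolute row sums of $J$ are at most $4s$, so this family lies in $\Theta$. Its score in direction $v$ is an increment with coordinates $(v,0)$. By Proposition 1, $\mathcal I(l)\preceq C\varepsilon^2A$. Hence

$$\varepsilon^2\,\mathbb E\|\hat l-l\|^2\gtrsim\sum_k\frac{\varepsilon^2}{n\varepsilon^2\alpha_k+1}\asymp\sum_k\min\Big\{\varepsilon^2,\frac1{n\alpha_k}\Big\}.\tag{10}$$

**From weights to accuracies.** In this family, the derivative of $a$ in direction $v$ is

$$\operatorname{Cov}_{\nu_\theta}(x)\,(\theta\circ v)+\operatorname{Cov}_{\nu_\theta}\big(x,\tfrac12x^T\dot Jx\big),$$

where $\dot J_{ij}=-\theta_i\theta_j(v_i+v_j)$ on $E$. The covariance bound with $w=4s$, together with Lemma 1(a), gives $\|\operatorname{Cov}_{\nu_\theta}(x)-I\|\lesssim s$. By Cauchy–Schwarz and Lemma 1(c), the second term has norm $\lesssim\|\dot J\|_F\lesssim\sqrt s\,\varepsilon\|v\|$. Integrating from $l$ to $l'$,

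$$\|a(l')-a(l)-(\theta'-\theta)\|\lesssim\sqrt s\,\varepsilon\|l'-l\|.$$

Since $\|\theta'-\theta\|\ge\varepsilon\|l'-l\|$, a small $s_*$ gives $\|a(l')-a(l)\|\ge\frac\varepsilon2\|l'-l\|$.

Given any estimator $\hat a$, let $\hat l$ minimize $\|a(\cdot)-\hat a\|$ over the cube. Then $\varepsilon\|\hat l-l\|\le4\|\hat a-a(l)\|$. Also $\alpha_k\le2s+s^3\le1$, so $1+1/\alpha_k\le2/\alpha_k$. Thus (10) proves the theorem for $s\le s_*$.

**The labeled bound.** For any $s$, take $J=0$ and reveal the labels. Then $a_i=\tanh\theta_i$ and $\mathcal I(l)\preceq4\varepsilon^2I$. The same argument gives
$$R_n\gtrsim m\min\{\varepsilon^2,1/n\}.$$
If $s>s_*$, then $\alpha_k\ge s_*^3$ for every $k$, and this is the claimed bound. $\square$

### B.3 Proof of Theorem 2

We first prove

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim_s\frac{\operatorname{tr}A^{-1}}n.\tag{11}$$

The last step of the algorithm then removes the powers of $1+s$.

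Always $\|\hat\theta-\theta\|^2\le s$, and $\operatorname{tr}A^{-1}\ge m/(2s+s^3)\gtrsim_s1$. In proving (11), we may therefore discard an event of probability $1/n$. For the same reason, (11) is immediate if $n\lesssim_s1$.

**The initial estimate.** Write $P=P_\eta$, $\tilde P=P_{\tilde\eta}$ and $n'=\lfloor n/3\rfloor$. Changing each free coordinate of $(\theta,J)$ by at most $1/(2dn)$ changes the log-probabilities by at most $1/n$. We can therefore take the set in Step 1 to have size $\exp(O(d\log n))$.

Some point of this set has likelihood at least $e^{-1}$ times that of $P$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed law $Q$ reaches that level with probability at most $e^{1/2}e^{-n'H^2(P,Q)/2}$. By a union bound, with probability at least $1-1/n$,

$$H^2(P,\tilde P)\lesssim\frac{d\log n}n.\tag{12}$$

Condition on a first batch for which (12) holds. By (3), the total variation distance between $P$ and $\tilde P$ is at most $1/2$.

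Let $g=\log(P/\tilde P)$. This is an increment with coordinates $(v,\kappa)=\eta-\tilde\eta$. Let $N$ be as in Proposition 1. Apply the Paley–Zygmund inequality to the squared difference of two independent copies of $g$. Proposition 1 then gives $P(|g|\ge\operatorname{sd}_P(g)/2)\gtrsim_s1$. Hence

$$H^2(P,\tilde P)=\mathbb E_P(1-e^{-g/2})^2\gtrsim_s\min\{N^2,1\}.$$

If $N>1$, then (12) and (3) imply $n^{-1/2}\gtrsim_s1$. In that case $\|\hat\theta-\theta\|^2\le s\lesssim_s1/n$, as required. Otherwise,

$$N^2\lesssim_s\frac{d\log n}n,\qquad\|v\|\le\frac N{\varepsilon\sqrt\rho}.\tag{13}$$

**Comparing moments.** For any function $f$,

$$|\mathbb E_Pf-\mathbb E_{\tilde P}f|\le3\operatorname{sd}_P(f)+3\operatorname{sd}_{\tilde P}(f).\tag{14}$$

To see this, take under each law the event that $f$ is within three standard deviations of its mean. Each event has probability at least $8/9$ under its own law. The total variation distance is at most $1/2$, so the two events intersect.

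Since $\mathbb E_Pg\ge0\ge\mathbb E_{\tilde P}g$, inequality (14) and Proposition 1 give $\|g\|_4\lesssim_sN$ under both laws.

Applied to scores, Proposition 1 gives $\mathcal I\succeq c(1+s)^{-8}\operatorname{diag}(\varepsilon^2A,I)$. So $\mathcal I$ is invertible, and

$$V:=\mathbb E_{\tilde P}\|\chi\|^2\lesssim_s\varepsilon^{-2}\operatorname{tr}A^{-1}.$$

Each coordinate $\chi_i$ is an increment, so $\operatorname{sd}_P(\chi_i)\lesssim_s\operatorname{sd}_{\tilde P}(\chi_i)$. Using $\mathbb E_{\tilde P}\chi=0$ and (14), we get $\mathbb E_P\|\chi\|^2\lesssim_sV$.

**Bounding the remainder.** Expression (2) is linear in $K$. Taylor's theorem therefore gives

$$g=\text{const}+\phi\cdot(\eta-\tilde\eta)+\mathcal R,\qquad\mathcal R=\int_0^1(1-t)\,\ddot h_t\,dt.$$

Here, with $\vartheta=\exp(\tilde l+tv)\in\mathcal B$,

$$\ddot h_t=\sum_\Omega\vartheta_i\vartheta_j(v_i+v_j)^2\lambda_i\lambda_j+r''(T)\,U^2+r'(T)\,(\vartheta\circ v\circ v)\cdot\lambda.$$

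Use Lemma 1(b, c) with $|r''(T)|\le T^2$ and $|r'(T)|\le|T|^3$. Since $\varepsilon\|v\|\le\sqrt s\,\|v\|_\infty$, we obtain

$$\operatorname{sd}_{\tilde P}(\mathcal R)\lesssim_s\|v\|_\infty\big(\varepsilon^2\|Mv\|+\varepsilon s^{3/2}\|v\|\big)\lesssim\frac{N^2}{\varepsilon\sqrt\rho}.$$

**The one-step estimate.** By construction, $\mathbb E_{\tilde P}[\chi\phi^T](\eta-\tilde\eta)=v$. Since $\mathbb E_P\chi=\mathbb E_{\tilde P}[\chi e^g]$, the bias before clipping is

$$\mathbb E_P\chi-v=\mathbb E_{\tilde P}[\chi\mathcal R]+\mathbb E_{\tilde P}[\chi(e^g-1-g)].$$

We have $|e^g-1-g|\le g^2(1+e^g)/2$. The second term thus has norm at most
$$\tfrac12\,\mathbb E_{\tilde P}\big[\|\chi\|g^2\big]+\tfrac12\,\mathbb E_P\big[\|\chi\|g^2\big]\lesssim_s\sqrt V\,N^2.$$
Applying Cauchy–Schwarz to the first term, and then (13) and (3),

$$\|\mathbb E_P\chi-v\|\lesssim_s\frac{\sqrt V\,N^2}{\varepsilon\sqrt\rho}\lesssim_s\frac{\sqrt V\,d\log n}{n\,\varepsilon\sqrt\rho}\lesssim\sqrt{V/n}.$$

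The total variance of the second-batch average is at most $\mathbb E_P\|\chi\|^2/n'\lesssim_sV/n$. Clipping does not increase the error, and exponentiation is $2\varepsilon$-Lipschitz on the cube. This proves (11).

**Final steps.** Since $\mathbb E[Y\mid\lambda]=\tanh(\theta\cdot\lambda)$, we have $a=\mathbb E_P[\lambda\tanh(\theta\cdot\lambda)]$. Given $\hat\theta$, the third-batch average has total variance at most $m/n'$. Its bias along a unit vector $u$ is

$$\int_0^1\mathbb E_{\nu_\theta}\Big[(u\cdot x)\,\big((\hat\theta-\theta)\cdot x\big)\operatorname{sech}^2(\vartheta_t\cdot x)\Big]dt,\qquad\vartheta_t=\theta+t(\hat\theta-\theta)\in\mathcal B.$$

Use $\operatorname{sech}^2\le2(1-\tanh)$, Hölder's inequality and Lemma 1(b, d). The bias then has norm $\lesssim(1+s)e^{-cs}\|\hat\theta-\theta\|$. With (11),

$$\mathbb E\|\hat a-a\|^2\lesssim\frac mn+(1+s)^Ce^{-2cs}\,\frac{\operatorname{tr}A^{-1}}n\lesssim\frac{m+\operatorname{tr}A^{-1}}n.$$

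Finally, (3) implies $n\ge2/(\varepsilon^2\rho)$. Every minimum in Theorem 1 is then attained by its second argument, which gives the matching lower bound. $\square$

### B.4 Proof of Corollary 1

For $s\le1$, Lemma 1(b) gives $\|\mathbb E_P\lambda\lambda^T\|\lesssim1$. The upper bound follows from (11) by taking $\hat p(\lambda)=(1+\tanh(\hat\theta\cdot\lambda))/2$.

For the lower bound, take any $\hat p$ learned from $n$ samples. Estimate $a$ by averaging $\lambda(2\hat p(\lambda)-1)$ over $n$ further samples. Given $\hat p$, the total variance is at most $m/n$. By Cauchy–Schwarz, the squared bias is at most a constant times $\mathbb E_P(\hat p(\lambda)-P(Y=1\mid\lambda))^2$. Hence

$$R_{2n}\le\frac mn+CL_n.$$

Theorem 1 and (3) give $R_{2n}\ge c\operatorname{tr}(A^{-1})/n$. Also $\operatorname{tr}A^{-1}\ge m/(3s)$. For $s\le c_1$ with $c_1$ small, the term $m/n$ is at most half of this lower bound. Therefore $L_n\gtrsim\operatorname{tr}(A^{-1})/n$. $\square$
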